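# How much can sequential inner simulations improve least-square Monte Carlo?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alfonsi, Lapeyre and Lelong found the best fixed number of inner simulations in least-square Monte Carlo. We determine how far their error constant can be lowered by algorithms that read the inner outputs before deciding what to simulate next. The payoff is square integrable, its conditional laws belong to an arbitrary dominated family, and errors are measured in the local asymptotic minimax sense. For regression on constants, the largest gain over all mixtures of laws of the family is $g+O(g^{3/4})$, with a universal constant in the remainder. The number $g\in[1,\infty]$ is given by a formula that involves only pairs of laws and one-sided sequential tests between them. The same estimate holds for the largest gain over all continuous non-vanishing bases on a compact space, when the benchmark is the best allocation that ignores the inner outputs. We compute $g$ for compound Poisson losses and show that it is infinite for a shocked butterfly option.

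**AMS 2020:** 65C05, 62L12, 91G60

## 1 Introduction and Framework

Let $X$ be a random scenario and $Y$ a real payoff with $\mathbb E[Y^2]<\infty$. The goal is to approximate $\mathbb E[Y|X]$ by $\theta\cdot u(Z)$, where $Z$ collects some risk factors of the scenario and $u$ is a basis with values in $\mathbb R^q$. Put $\Sigma=\mathbb E[u(Z)u(Z)^T]$. The best coefficient is $\theta^\star=\Sigma^{-1}\mathbb E[Yu(Z)]$, and the excess risk of an estimator is
$$\mathcal E(\hat\theta)=(\hat\theta-\theta^\star)^T\Sigma(\hat\theta-\theta^\star).$$
An outer simulation draws $X$ and costs $1$. An inner simulation draws $Y$ given a scenario already obtained and costs $\kappa>0$.

Alfonsi, Lapeyre and Lelong [ALL] regress the average of $K$ inner simulations and optimize $K$ under a budget $c\to\infty$. For $u\equiv1$, their Theorem 3.2 leads to a mean excess risk equivalent to $\mathcal R/c$, where
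$$\mathcal R=\inf_{K\in\mathbb N^*}(1+\kappa K)\Big(a+\frac bK\Big),\qquad a=\operatorname{Var}(\mathbb E[Y|X]),\quad b=\mathbb E[\operatorname{Var}(Y|X)].\tag{1}$$
Their Corollary 3.4 shows that the risk of the classical choice $K=1$ is at best multiplied by $\kappa/(1+\kappa)$.

A simulator allows more than this. The first outputs of a scenario may reveal that it is unusually noisy, even when $Z$ does not, and one can then return to it. We ask how much this is worth for a given family $\mathcal P$ of conditional laws.

Theorem 3.2 gives the answer. Over all mixtures of laws of $\mathcal P$, the largest factor by which any algorithm improves on (1), in the local minimax sense, is $g+O(g^{3/4})$. The modulus $g$ is introduced in Definition 3.1. Up to universal factors,
$$g\asymp1+\sup_{P_0,P_1\in\mathcal P}\min\Big\{\frac{\sigma_1}{\sigma_0},\ \frac{\min(\kappa,h)\,\sigma_1^2}{(m_1-m_0)^2}\Big\},\tag{2}$$
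where $m_i$ and $\sigma_i^2$ are the mean and variance of $P_i$, and $h=1-\int\sqrt{dP_0dP_1}$. Large gains are thus possible exactly when two laws have very different variances and can be told apart long before their means can. The estimate is exact to leading order when the gain is large. When $g$ is bounded, it determines the gain only up to a universal factor.

Allocations based on conditional variances that are known, or can be learned from covariates, are well understood. We refer to [AHNX] for least squares and to [Arm] for efficiency bounds with one outcome per unit. Sequential inner sampling has mostly been studied for nonlinear functionals of $\mathbb E[Y|X]$, see [BDM, GH, Ngu].

Three works are closer to ours. Salehi and Smith [SS] propose an unbiased two-stage sequential design for rare populations and assess it by simulation. Heinrich [Hei] proves that adaptive sampling can gain a power of the budget when computing a mean on balls of mixed norms, so the existence of large gains is not new. Lee and Valiant [LV] estimate the proportion of positive coins in a mixture, and reduce fully adaptive algorithms to single-coin rules up to constant factors. Proposition 2.3 is a reduction in that spirit which loses no constant. To our knowledge, no earlier result determines the gain for a general family of laws, even up to a constant. The use of a two-point modulus to describe a statistical problem goes back to Donoho and Liu [DL].

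Section 2 defines the optimal constant and relates it to rules acting on a single scenario. Section 3 proves the lower bound and the matching construction for $u\equiv1$. Section 4 treats general bases, and Section 5 computes the modulus on examples, two of which come from [ALL]. Three lemmas are deferred to the appendix.

## 2 Assumptions and Preliminary results

Fix a $\sigma$-finite measure on $\mathbb R$. Let $\mathbb M$ be the set of laws that have a density with respect to it and a finite second moment. We equip it with the distance $\int(1+y^2)\,|P-Q|(dy)$, and write $m(P)$ and $\sigma^2(P)$ for the mean and variance.

**Assumptions**

- ($\mathcal H$-1) The scenario is $X=(Z,U)$, where $Z$ lies in a compact metric space $\mathcal Z$ and $U\in[0,1]$ encodes the rest of the scenario.
- ($\mathcal H$-2) The basis $u:\mathcal Z\to\mathbb R^q\setminus\{0\}$ is continuous and $\Sigma$ is invertible.
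- ($\mathcal H$-3) The law $P_X$ of $Y$ given $X$ belongs to $\mathbb M$, and $\mathbb E[Y^2]<\infty$.

As in the main results of [ALL], no regularity of $x\mapsto P_x$ is required.

The *profile* of a problem is the law $\Pi$ of $(Z,P_X)$. For a Borel set $\mathcal P\subset\mathbb M$, a profile *on $\mathcal P$* is one carried by $\mathcal Z\times\mathcal P$. Profiles are compared in the Wasserstein distance $W_1$, for which $\Sigma$, $\theta^\star$, $a$ and $b$ are continuous. We put $\lambda(z)=u(z)^T\Sigma^{-1}u(z)$.

An *algorithm with budget $c$* makes outer and inner calls of total cost at most $c$ and returns $\hat\theta$. It observes all the scenarios and payoffs it draws. It may be randomized and biased, and it may revisit scenarios in any order. Its only access to the problem is through these calls. The optimal constant at $\Pi$ is
$$\mathcal V(\Pi)=\lim_{r\downarrow0}\ \liminf_{c\to\infty}\ c\ \inf_{\text{algorithms}}\ \sup\ \mathbb E[\mathcal E(\hat\theta)],$$
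where the supremum is over the problems whose profile is at distance less than $r$ from $\Pi$. The algorithm may thus be tuned to $\Pi$, just as $K$ is tuned to $a$ and $b$ in (1).

We define $\mathcal V_0(\Pi)$ in the same way with *non-sequential* algorithms, whose calls do not depend on the inner outputs. Both $\mathcal V$ and $\mathcal V_0$ are upper semicontinuous by construction.

Now consider one scenario. Under $\mathbb P_P$, the outputs $Y_1,Y_2,\dots$ are iid with law $P$, and $\zeta$ is an independent uniform variable. Let $\mathcal F_k=\sigma(\zeta,Y_1,\dots,Y_k)$. For an indexed law $P_i$ we simply write $\mathbb P_i$ and $\mathbb E_i$.

**Definition 2.1.** A *rule* is a bounded stopping time $\tau\ge0$ together with an $\mathcal F_\tau$-measurable response $T$ such that $|T|\le\mathrm{const}\,(1+\sum_{k\le\tau}|Y_k|)$. It is *unbiased* if $\mathbb E_P[T]=m(P)$ for every $P\in\mathbb M$. It is *$\gamma$-calibrated at $P$* if $\mathbb E_P[T]=m(P)$ and, in case $\sigma(P)>0$, some function $\phi$ satisfies
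$$\int\phi\,dP=0,\qquad\int\phi^2dP\le\frac{1+\gamma}{\sigma^2(P)},\qquad\mathbb E_P\Big[T\sum_{k\le\tau}\phi(Y_k)\Big]=1 .$$

By Wald's identities and the Cauchy–Schwarz inequality, a calibrated rule satisfies the inequality of Wolfowitz [Wol]:
$$\mathbb E_P[\tau]\operatorname{Var}_P(T)\ge\sigma^2(P)/(1+\gamma).\tag{3}$$
When $(Z,P)\sim\Pi$ and the rule is allowed to depend on $Z$, we set
$$J(\Pi;\tau,T)=(1+\kappa\mathbb E[\tau])\ \mathbb E\big[\lambda(Z)(T-\theta^\star\cdot u(Z))^2\big].$$

**Proposition 2.2.** *Consider unbiased rules indexed measurably by $z$, with bounds uniform in $z$. Suppose that $\mathbb E_P[\tau]$ and $\mathbb E_P[T^2]$ are continuous in $(z,P)$, which is automatic if the rule does not depend on $z$. Then $\mathcal V(\Pi)\le J(\Pi;\tau,T)$. If $\tau$ does not depend on the outputs, the same bound holds for $\mathcal V_0(\Pi)$.*

*Proof.* Fix $\gamma\in(0,1)$ and apply the rule to $N=\lfloor(1-\gamma)c/(1+\kappa\mathbb E[\tau])\rfloor$ scenarios. Let $\hat\Sigma$ be the empirical Gram matrix. If the budget suffices and $\hat\Sigma\succeq(1-\gamma)\Sigma$, return the least-square coefficient of the $T_i$ on the $u(Z_i)$. Otherwise return $0$. By Hoeffding's inequality, the second case has exponentially small probability, uniformly over profiles $\Pi'$ close to $\Pi$.

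Let $\theta'$ and $\Sigma'\preceq(1+\gamma)\Sigma$ correspond to $\Pi'$. In the first case the excess risk is at most
$$\frac{1+\gamma}{(1-\gamma)^2}\Big|\frac1N\sum_{i=1}^N\Sigma^{-1/2}u(Z_i)\big(T_i-\theta'\cdot u(Z_i)\big)\Big|^2 .$$
The summands are iid and centered, and their second moment is continuous in $\Pi'$. We let $c\to\infty$, then $r\to0$, then $\gamma\to0$. ∎

**Proposition 2.3.** *Let $\Pi$ have finitely many atoms $(z_r,P_r)$ and let $\gamma>0$. One can move the weights and the non-degenerate laws $P_r$ by at most $\gamma$ so that the resulting profile $\Pi'$ has the following property. There is a rule depending on $Z$, which is $\gamma$-calibrated at every atom of $\Pi'$, such that*
$$J(\Pi';\tau,T)\le\mathcal V(\Pi)+\gamma .$$
*The same holds for $\mathcal V_0$, with a stopping time that does not depend on the outputs.*

*Proof.* Fix $v\in(\mathcal V(\Pi),\mathcal V(\Pi)+\gamma)$. There are an open ball around $\Pi$ and, for arbitrarily large $c$, algorithms whose risk on this ball is at most $v/c$.

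*Step 1: a parametric model.* For each non-degenerate $P_r$, we approximate $(y-m(P_r))/\sigma^2(P_r)$ by a bounded centered function $\phi_r$ such that
$$\int y\,\phi_r\,dP_r=1,\qquad\int\phi_r^2\,dP_r<\frac{1+\gamma}{\sigma^2(P_r)} .$$
We replace $P_r$ by $P_r^\vartheta=(1+\vartheta_r\phi_r)P_r$, whose mean is $m(P_r)+\vartheta_r$. The parameter $\vartheta$ consists of the $\vartheta_r$ and of all the weights $w_r$ but one.

We restrict $\vartheta$ to a small open ball $\Theta$ around its initial value. The profiles $\Pi_\vartheta$ then stay in the ball above, their atoms remain distinct, and the moves are smaller than $\gamma$. Moreover, the scores $\phi_r/(1+\vartheta_r\phi_r)$ satisfy the variance bound of Definition 2.1 at $P_r^\vartheta$.

In the *hidden model*, each outer call draws an independent atom of $\Pi_\vartheta$, and reveals $Z$ and an independent uniform $U$. We claim that the risk in this model is also at most $v/c$. As in [RR], we use random step functions.

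Take $U$ uniform and independent of $Z$, and cut $[0,1]$ into $j$ equal intervals. For each value $z$ and each interval, draw the conditional law independently from $\Pi_\vartheta(\cdot|z)$. A run on this random problem can be coupled to agree with a run in the hidden model unless two values of $U$ share an interval. This has probability at most $c^2/j$. As $j\to\infty$, the random profile tends to $\Pi_\vartheta$ in probability, and Fatou's lemma proves the claim.

*Step 2: the information of an algorithm.* For a bounded stopping time $\tau$ depending on $Z$, let $I_\tau(\vartheta)$ be the Fisher information of $(Z,\zeta,Y_1,\dots,Y_\tau)$. Put
$$\mathcal C(\vartheta)=\big\{I_\tau(\vartheta)/(1+\kappa\mathbb E_\vartheta[\tau])\big\}.$$
This set is convex, because one can randomize between two stopping times. It is bounded uniformly on $\Theta$, because even with the atom revealed the information is $O(1+\mathbb E_\vartheta[\tau])$.

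It also contains a positive definite matrix. Choose a bounded function $\chi$ such that the numbers $\int\chi\,dP_r^\vartheta$ are distinct among atoms with the same $z_r$, and such that $\int\chi\phi_r\,dP_r\neq0$. Each of these conditions only excludes a proper subspace. Let $\tau$ be constant, equal to twice the number of atoms. Along a direction of zero information, all the sums
$$\sum_{r:z_r=z}w_r\Big(\int\chi\,dP_r^\vartheta\Big)^k,\qquad 0\le k\le\tau,$$
have zero derivative. By Hermite interpolation, the direction is zero.

Now take an algorithm, with $\bar N>0$ outer calls on average. Let $\mu_k$ be the expected counting measure of the histories $(Z,Y_1,\dots,Y_k)$ of those scenarios that receive more than $k$ inner calls. The likelihood of a run factorizes over the scenarios. Given the whole past, a new output therefore follows the predictive law given the history of its own scenario.

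It follows that $\mu_0\le\bar N\,\mathrm{Law}(Z)$, and that $\mu_{k+1}$ is dominated by $\mu_k$ extended by this predictive law. The densities $\pi_k$ of $\mu_k$ with respect to $\bar N\,\mathrm{Law}(Z,Y_1,\dots,Y_k)$ thus satisfy $1\ge\pi_0\ge\pi_1\ge\cdots$. Hence $\tau=\min\{k:\zeta\ge\pi_k\}$ is a bounded stopping time.

By summing the conditional informations of the calls, we find that the run has information $\bar NI_\tau(\vartheta)$. Its mean cost is $\bar N(1+\kappa\mathbb E_\vartheta[\tau])\le c$. Its information is therefore at most $c$ times an element of $\mathcal C(\vartheta)$.

*Step 3: localization.* For each symmetric matrix $M$, the function $\vartheta\mapsto\sup_{I\in\mathcal C(\vartheta)}\operatorname{tr}(MI)$ is a bounded supremum of continuous functions. By Baire's theorem, there is a point $\vartheta_0\in\Theta$ where it is continuous for every $M$ in a countable dense set. The sets being convex and uniformly bounded, $\mathcal C(\vartheta)\to\mathcal C(\vartheta_0)$ in Hausdorff distance as $\vartheta\to\vartheta_0$.

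We take $\Pi'=\Pi_{\vartheta_0}$, with Gram matrix $\Sigma_0$, coefficient $\theta_0$ and function $\lambda_0$. We put $\psi(\vartheta)=\Sigma_0^{1/2}\theta^\star(\vartheta)$ and $\Psi=\nabla\psi(\vartheta_0)$.

Consider a smooth compactly supported prior with finite information matrix $I_{\rm pr}$. The van Trees inequality [GL] states that every estimator satisfies
$$\mathbb E|\hat\psi-\psi(\vartheta)|^2\ge\operatorname{tr}\big(\bar\Psi(\bar I+I_{\rm pr})^{-1}\bar\Psi^T\big),$$
where $\bar\Psi$ and $\bar I$ are the prior averages of $\nabla\psi$ and of the information of the run. It applies here because, for fixed $c$, the likelihood ratios are smooth, bounded below, and bounded together with their derivatives.

Fix $\eta>0$ and a positive definite $I_*\in\mathcal C(\vartheta_0)$. If the prior is concentrated near $\vartheta_0$ and $c$ is large, then
$$\frac{\bar I+I_{\rm pr}}c\preceq I_1+\eta I_*=\frac{(1+\eta)\,I_\tau(\vartheta_0)}{1+\kappa\mathbb E_{\vartheta_0}[\tau]}$$
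for some $I_1\in\mathcal C(\vartheta_0)$ and, by convexity, some $\tau$. The inverse of the right-hand side is at most $(\eta I_*)^{-1}$. For a sufficiently concentrated prior, we may therefore replace $\bar\Psi$ by $\Psi$ with an error at most $\eta$, and we also have $\Sigma_\vartheta\succeq(1-\eta)\Sigma_0$. For small $\eta$ this gives
$$(1+\kappa\mathbb E_{\vartheta_0}[\tau])\operatorname{tr}(\Psi I_\tau^{-1}\Psi^T)\le(1+\eta)\Big(\frac v{1-\eta}+\eta\Big)\le\mathcal V(\Pi)+\gamma .\tag{4}$$

*Step 4: the response.* Let $\xi$ be $\Psi I_\tau^{-1}$ times the score at $\vartheta_0$ of the stopped history. It is bounded, and $\mathbb E_{\vartheta_0}|\xi|^2=\operatorname{tr}(\Psi I_\tau^{-1}\Psi^T)$. Consider the two functions
$$\vartheta\mapsto\mathbb E_\vartheta[\xi],\qquad\vartheta\mapsto\sum_rw_r\Sigma_0^{-1/2}u(z_r)\big(m(P_r^\vartheta)-\theta_0\cdot u(z_r)\big).$$
Both vanish at $\vartheta_0$ and have derivative $\Psi$ there.

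Comparing their values and their derivatives in the weights shows that the mean of $\xi$ given the atom $r$ is $\Sigma_0^{-1/2}u(z_r)(m(P_r^{\vartheta_0})-\theta_0\cdot u(z_r))$. Comparing their derivatives in $\vartheta_r$ shows that this conditional mean has derivative $\Sigma_0^{-1/2}u(z_r)$. Consequently,
$$T=\theta_0\cdot u(Z)+u(Z)^T\Sigma_0^{-1/2}\xi/\lambda_0(Z)$$
is $\gamma$-calibrated at every atom. Since $\lambda_0(Z)(T-\theta_0\cdot u(Z))^2\le|\xi|^2$, the result follows from (4).

For a non-sequential algorithm, $\pi_k$ depends only on $Z$. The whole proof can then be carried out with stopping times that do not depend on the outputs. ∎

## 3 Main results

In this section $u\equiv1$ and $Z$ is constant, so that a profile is a mixture of laws. From now on, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are universal. In particular, they depend neither on $\kappa$ nor on $\mathcal P$.

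### 3.1 The largest gain

**Definition 3.1.** Let $P_0,P_1\in\mathbb M$ have means $m_i$ and variances $\sigma_i^2$, with $\sigma_1>0$, and put $\Delta=m_1-m_0$. For $t>0$, let
$$p(t)=\sup\{\mathbb P_1(\tau=\infty):\ \tau\text{ stopping time},\ \mathbb E_0[\tau]\le t\}.$$
With the convention $0/0=0$, we define
$$D(P_0,P_1)=\inf_{\varepsilon,t>0}\left(\sqrt\varepsilon+\frac1{\sigma_1}\sqrt{\Big(\frac1\kappa+t\Big)\Big(\frac{\sigma_0^2}{\varepsilon t}+\frac{\Delta^2}{p(t)}\Big)}\right)^{2}.$$
The *modulus* of $\mathcal P$ is $g=\max(1,\sup1/D(P_0,P_1))$, the supremum being over such pairs in $\mathcal P$.

The function $p$ describes one-sided sequential tests, also called tests of power one [RS]. To read the formula, think of $P_1$ as a noisy law of small weight $\varepsilon$. One spends $t$ outputs on an ordinary scenario and recognizes a noisy one with probability $p(t)$. Reweighting the recognized scenarios produces the term $\Delta^2/p(t)$. The term $\sqrt\varepsilon$ is the price of averaging out their noise.

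**Theorem 3.2.** *There are universal constants $C,\delta_0>0$ such that the following holds for every $\kappa>0$ and every Borel set $\mathcal P\subset\mathbb M$. Put $\bar g=g+Cg^{3/4}$.*

1. *Every profile on $\mathcal P$ satisfies $\mathcal V\ge\max\big(a,\ \kappa(a+b)/\bar g\big)$.*
2. *If $1/g<\delta<\delta_0$, some mixture of two laws of $\mathcal P$ has $b>0$ and $\mathcal V\le\kappa b\,\delta(1+C\delta^{1/4})$.*

*Let $\mathcal G$ be the smallest constant such that $\mathcal R\le\mathcal G\,\mathcal V$ for all profiles on $\mathcal P$. Then $\mathcal G$ is finite if and only if $g$ is finite, and in that case*
$$\mathcal G=g+O(g^{3/4}).$$

*Proof.* By upper semicontinuity, it suffices to prove the first point for a profile with finite support. We apply Proposition 2.3 and note that $J=(1+\kappa\mathbb E[\tau])\operatorname{Var}(T)$. At the perturbed profile, $\operatorname{Var}(T)$ is at least the variance of the conditional means, and Proposition 3.5 below gives the second bound. We then let $\gamma\to0$. By Lemma A.3, the modulus of the perturbed laws has an upper limit at most $g$.

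The second point follows from Propositions 3.6 and 2.2.

Finally, we have $\kappa b\le\mathcal R\le(\sqrt a+\sqrt{\kappa(a+b)})^2$. For the upper bound, take $K=\lceil\sqrt{b/(\kappa a)}\,\rceil$ when $ab>0$, the other cases being immediate. The first point gives $\mathcal G\le(1+\sqrt{\bar g})^2$. If $g>1/\delta_0$, the second gives $\mathcal G\ge1/(\delta(1+C\delta^{1/4}))$, and we let $\delta\downarrow1/g$. Smaller values of $g$ are covered by enlarging the constant. ∎

The two points also show what becomes of the barrier $\kappa/(1+\kappa)$ of [ALL].

**Corollary 3.3** (Comparison with the classical estimator). *The infimum of $\mathcal V/((1+\kappa)(a+b))$ over the profiles on $\mathcal P$ with $a+b>0$ equals*
$$\frac\kappa{1+\kappa}\cdot\frac{1+O(g^{-1/4})}g$$
*when $1/\delta_0<g<\infty$. It is zero when $g=\infty$.*

**Corollary 3.4** (Hellinger form). *For $P_0\neq P_1$,*
$$D(P_0,P_1)\asymp\frac{\sigma_0}{\sigma_1}+\frac{\Delta^2}{\min(\kappa,h)\,\sigma_1^2}.$$
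*In particular, (2) holds, the supremum being over distinct laws with $\sigma_1>0$.*

*Proof.* Dropping terms in the definition gives
$$D\ge\frac{4\sigma_0}{\sigma_1},\qquad D\ge\frac{\Delta^2}{\sigma_1^2}\inf_{t>0}\frac{1/\kappa+t}{p(t)},\tag{5}$$
and the first bound is an equality when $\Delta=0$. The lower estimate then follows from Lemma A.1(iii). For the upper estimate, we take $t=1/\kappa+1/h$, use the same lemma and optimize over $\varepsilon$. ∎

### 3.2 A lower bound for one scenario

**Proposition 3.5.** *Consider a finite mixture of laws whose modulus is at most $g$, and a rule that is $\gamma$-calibrated at each of them. Under the mixture,*
$$W:=\Big(\frac1\kappa+\mathbb E[\tau]\Big)\operatorname{Var}(T)\ge\frac{a+b}{(1+\gamma)(g+Cg^{3/4})}.$$

*Proof.* Let $\mu=\mathbb E[T]$. Neither $\mathbb P_P(\tau\ge1)$ nor $\mathbb E_P[(T-\mu)\mathbf 1_{\tau=0}]$ depends on $P$. Hence $a$ is the variance of $\mathbb E_P[(T-\mu)\mathbf 1_{\tau\ge1}]$, and
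$$a\le\mathbb P(\tau\ge1)\operatorname{Var}(T)\le W.$$

Since $g\ge1$, it remains to bound $b/W$ when $b>0$. The variances $\sigma_r^2$ enter the argument below only through Definition 2.1. Dividing them all by $1+\gamma$ can only increase $D$, so we may assume $\gamma=0$. We write $n_r=\mathbb E_r[\tau]$.

*Step 1: reduction to two laws.* Let $x=(\operatorname{Var}(T)/(1/\kappa+\mathbb E[\tau]))^{1/2}$, which is positive by (3). Consider the linear function of the weights
$$\sum_rw_r\big(x(1/\kappa+n_r)+x^{-1}\mathbb E_r[(T-\mu)^2]\big).$$
It equals $2\sqrt W$ at the given mixture. At any other mixture it is at least twice the square root of the corresponding $W$. Over the probability vectors with the given value of $b$, its minimum is attained at a vector with at most two non-zero entries.

We may thus assume that the mixture has weights $1-\varepsilon$ and $\varepsilon$ on $P_0$ and $P_1$, with $\sigma_0\le\sigma_1$. We may also assume that $\omega=W/b$ is below a small universal constant, since otherwise there is nothing to prove.

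By (3) and the Cauchy–Schwarz inequality, $\sqrt W\ge(1-\varepsilon)\sigma_0+\varepsilon\sigma_1$. This gives successively
$$\sigma_0^2\le W,\qquad\varepsilon\sigma_1^2\ge b-W,\qquad0<\varepsilon\le\omega/(1-\omega).$$
After an affine change of the outputs, $m_0=0$ and $\sigma_1=1$. Put
$$M=\frac{\mathbb E_0[T^2]}\varepsilon+\mathbb E_1[T^2],\qquad\delta=\Big(\frac1\kappa+n_0+\varepsilon n_1\Big)M .$$
We have $\operatorname{Var}(T)\ge(1-\varepsilon)\varepsilon M$, so that $\delta\le\omega(1+C\omega)$. By (3), we also have $\varepsilon\le\delta$.

*Step 2: splitting the rule.* Let $\eta=\delta^{1/4}$ and $\Lambda=\eta^{-2}$. Let $L_k$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $\mathcal F_k$, and put
$$\tau'=\tau\wedge\inf\{k:L_k\ge\Lambda\},\qquad E=\{L_{\tau'}\ge\Lambda\},\qquad T'=\mathbb E_1[T|\mathcal F_{\tau'}].$$
We will bound the noise of $P_1$ in terms of $T-T'$, and the difference of the means in terms of $T'$.

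Let $S_k=\sum_{j\le k}\phi(Y_j)$, where $\phi$ calibrates the rule at $P_1$. Lemma A.1(iv) gives $\mathbb E_1[\tau']\le\Lambda n_0$. Therefore
$$1=\mathbb E_1[T'S_{\tau'}]+\mathbb E_1[(T-T')(S_\tau-S_{\tau'})]\le\sqrt{M\Lambda n_0}+\sqrt{n_1\mathbb E_1[(T-T')^2]} .$$
As $M\Lambda n_0\le\Lambda\delta=\eta^2$, we obtain
$$1/n_1\le(1+C\eta)\,\mathbb E_1[(T-T')^2].\tag{6}$$

*Step 3: the rule contains a test.* Stop at $\tau'$ on $E^c$. On $E$, continue until the likelihood ratio of the new outputs falls to $\eta$ or below. By Lemma A.1(i) and (iv), the mean duration of this test under $\mathbb P_0$ is at most
$$n_0+\mathbb P_0(E)\,\frac{2+\log(1/\eta)}h\le(1+C\eta)n_0=:t .$$
Under $\mathbb P_1$, it never stops with probability at least $(1-\eta)\mathbb P_1(E)$. Hence $\mathbb P_1(E)\le p(t)/(1-\eta)$.

Since $\tau'=\tau$ on $E^c$ and $\mathbb E_0[T]=0$, we can write
$$\Delta=\mathbb E_1[T'\mathbf 1_E]+\mathbb E_0\big[T(L_{\tau'}\mathbf 1_{E^c}-1)\big].$$
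Lemma A.1(iv) then yields
$$|\Delta|\le\sqrt{\mathbb P_1(E)\,\mathbb E_1[T'^2]}+\sqrt{C\Lambda\,p(t)\,\mathbb E_0[T^2]} .$$
Moreover, $\Lambda\mathbb E_0[T^2]\le\Lambda\varepsilon M\le\eta^2M$. It follows that
$$\Delta^2/p(t)\le\mathbb E_1[T'^2]+C\eta M.\tag{7}$$

*Step 4: conclusion.* By (3), $\sigma_0^2/t\le\mathbb E_0[T^2]$. We add (6) and (7), and use that $T'$ and $T-T'$ are orthogonal under $\mathbb P_1$. This gives
$$\frac{\sigma_0^2}{\varepsilon t}+\frac{\Delta^2}{p(t)}+\frac1{n_1}\le(1+C\eta)M .$$
The Cauchy–Schwarz inequality now shows that
$$\frac1g\le D(P_0,P_1)\le\Big(\frac1\kappa+t+\varepsilon n_1\Big)\Big(\frac{\sigma_0^2}{\varepsilon t}+\frac{\Delta^2}{p(t)}+\frac1{n_1}\Big)\le\omega(1+C\omega^{1/4}).$$
Either $1/\omega\le g$, or $\omega^{1/4}<g^{-1/4}$ and then $1/\omega\le g+Cg^{3/4}$. ∎

### 3.3 A matching rule

**Proposition 3.6.** *If $D(P_0,P_1)<\delta<\delta_0$, there are a mixture of $P_0$ and $P_1$ with $b>0$ and an unbiased rule such that*
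$$\Big(\frac1\kappa+\mathbb E[\tau]\Big)\operatorname{Var}(T)\le b\,\delta(1+C\delta^{1/4}).$$

*Proof.* We again normalize $m_0=0$ and $\sigma_1=1$, and put $\eta=\delta^{1/4}$ and $\Lambda=\eta^{-2}$. By (5), $P_0\neq P_1$. Choose $\varepsilon$ and $t$ for which the expression in Definition 3.1 is less than $\delta$, and then replace $\varepsilon$ by $\max(\varepsilon,\eta^6)$. With $p=p(t)$ and $Q=\sigma_0^2/(\varepsilon t)+\Delta^2/p$, we have
$$\eta^6\le\varepsilon\le\delta,\qquad tQ\le\delta,\qquad\sqrt\varepsilon+\sqrt{(1/\kappa+t)Q}\le(1+\eta)\sqrt\delta .\tag{8}$$
The mixture gives weight $\varepsilon$ to $P_1$, so that $b\ge\varepsilon$.

*Step 1: screening.* Choose $\tau_*$ with $\mathbb E_0[\tau_*]\le t$ and $\mathbb P_1(\tau_*=\infty)\ge(1-\eta)p$. Put
$$\tau'=\tau_*\wedge k_1\wedge\inf\{k:L_k\ge\Lambda\},\qquad E=\{L_{\tau'}\ge\Lambda\},\qquad\Xi=\sum_{k\le\tau'}Y_k,$$
and $t'=\mathbb E_0[\tau']\le t$. Under $\mathbb P_1$, the likelihood ratio reaches $\Lambda$ almost surely. We can thus fix $k_1$ such that $\mathbb P_1(E)\ge(1-2\eta)p$.

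*Step 2: confirmation.* On $E$, draw new outputs, with likelihood ratio $L'_k$. Stop as soon as $L'_k\ge\eta^{-6}$, or $L_{\tau'}L'_k\le1$, or $k=k_2$. Let $\tau''$ be the total duration and $E'=E\cap\{L_{\tau''}>1\}$. Outside $E'$ we have $L_{\tau''}\le\Lambda$.

On $E$, we have $2+\log L_{\tau'}\le2\sqrt{L_{\tau'}}\le2\eta L_{\tau'}$. Lemma A.1(i) and (iv) therefore give
$$\mathbb E_0[\tau'']\le t'+C\eta t,\qquad\mathbb E_1[\tau'']\le C\Lambda t,\qquad\mathbb P_1(E')\ge(1-\eta^2)\mathbb P_1(E).\tag{9}$$
By Lemma A.1(i), the upper limit of $\mathbb P_0(E'|\mathcal F_{\tau'})$ as $k_2\to\infty$ is at most $\eta^6\mathbf 1_E$. We can thus fix $k_2$ such that
$$\mathbb P_0(E')\le C\eta^8\,\mathbb P_1(E'),\qquad\mathbb E_0[\Xi^2\mathbf 1_{E'}]\le\eta^2\sigma_0^2t.\tag{10}$$

*Step 3: a response with the two correct means.* Let $F_0=\Xi\,\mathbf 1_{E'^c}/t$. Then
$$\mathbb E_0[F_0^2]\le\varepsilon Q,\qquad\mathbb E_1[F_0^2]\le\Lambda\varepsilon Q\le\eta^2Q .$$
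Outside $E'$, we have $(L_{\tau''}-1)^2\le C\Lambda(\sqrt{L_{\tau''}}-1)^2$. By Lemma A.1(ii) and (iii),
$$|\mathbb E_1[F_0]-\mathbb E_0[F_0]|=|\mathbb E_0[F_0(L_{\tau''}-1)]|\le C\eta\sqrt{Qp}.$$
We define
$$F=F_0-\mathbb E_0[F_0]+x\big(\mathbf 1_{E'}-\mathbb P_0(E')\big),\qquad x=\frac{\Delta-\mathbb E_1[F_0]+\mathbb E_0[F_0]}{\mathbb P_1(E')-\mathbb P_0(E')} .$$
Then $\mathbb E_0[F]=0$ and $\mathbb E_1[F]=\Delta$. From (8), (9) and (10), we get
$$|x|\sqrt{\mathbb P_1(E')}\le|\Delta|/\sqrt p+C\eta\sqrt Q,\qquad x^2\mathbb P_0(E')\le C\eta^2\varepsilon Q .$$
The triangle inequality in $L^2$ now gives
$$\operatorname{Var}_0\Big(F-\frac\Xi t\Big)\le C\eta^2\varepsilon Q,\qquad\mathbb E_0[F^2]\le\frac{\sigma_0^2t'}{t^2}+C\eta\varepsilon Q,\qquad\mathbb E_1[F^2]\le\frac{\Delta^2}p+C\eta Q.\tag{11}$$

*Step 4: removing the bias at all other laws.* We apply Lemma A.2 to $(\tau'',F)$, and first bound the numbers $s_0,s_1$ defined there. Let $\phi$ be centered and of unit variance under the law considered, and $S=\sum_{k\le\tau''}\phi(Y_k)$.

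Under $\mathbb P_0$, Wald's identity gives $\mathbb E_0[\Xi S]=t'\int y\phi\,dP_0$. The other terms are bounded by the Cauchy–Schwarz inequality, together with (9) and (11). We obtain
$$s_0\le(1-t'/t)\sigma_0+C\eta\sqrt{\varepsilon Qt},\qquad s_1\le1+C\sqrt{Q\Lambda t}\le1+C\eta .$$
Take $e_0=t-t'+\eta t$. By the Cauchy–Schwarz inequality,
$$s_0^2/e_0\le(t-t')\sigma_0^2/t^2+C\eta\varepsilon Q .$$
Note also that $\varepsilon\Lambda t\le\eta^2t$. For any $e_1>0$, Lemma A.2 with a small enough tolerance thus provides an unbiased rule such that, under the mixture,
$$\frac1\kappa+\mathbb E[\tau]\le(1+C\eta)\Big(\frac1\kappa+t+\varepsilon e_1\Big),\qquad\mathbb E[T^2]\le(1+C\eta)\,\varepsilon\Big(Q+\frac1{e_1}\Big).$$
The infimum over $e_1$ of $(1/\kappa+t+\varepsilon e_1)(Q+1/e_1)$ is $(\sqrt\varepsilon+\sqrt{(1/\kappa+t)Q})^2$. We conclude with (8) and $\varepsilon\le b$. ∎

## 4 The linear regression framework

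With a general basis, a fixed $K$ can already be improved by letting it depend on $Z$, which is Neyman's allocation. To isolate the value of reading the outputs, we compare $\mathcal V$ with $\mathcal V_0$. Put
$$\alpha=\mathbb E\big[\lambda(Z)(\mathbb E[Y|X]-\theta^\star\cdot u(Z))^2\big],\qquad\beta=\mathbb E\Big[\sqrt{\lambda(Z)\operatorname{Var}(Y|Z)}\Big].$$

**Theorem 4.1.** *Under ($\mathcal H$-1)–($\mathcal H$-3), every profile on $\mathcal P$ satisfies*
$$\max(\alpha,\ \kappa\beta^2/\bar g)\le\mathcal V\le\mathcal V_0\le(\sqrt\alpha+\sqrt\kappa\,\beta)^2 .$$
*The smallest constant $\mathcal G_0$ such that $\mathcal V_0\le\mathcal G_0\mathcal V$ for all these bases and profiles is $g+O(g^{3/4})$. It is infinite if $g$ is.*

*Proof.* For the upper bound, let $n>0$ and $\mu$ be continuous functions on $\mathcal Z$. Let $\tau$ be the random rounding of $n(Z)$ to a neighbouring integer, with mean $n(Z)$. Its conditional variance is at most $n(Z)$. The response
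$$T=\mu(Z)+\frac1{n(Z)}\sum_{k\le\tau}(Y_k-\mu(Z))$$
is unbiased, and Proposition 2.2 gives
$$\mathcal V_0\le(1+\kappa\mathbb E[n(Z)])\Big(\alpha+\mathbb E\Big[\frac{\lambda(Z)(Y-\mu(Z))^2}{n(Z)}\Big]\Big).$$
Let $\mu$ approach $\mathbb E[Y|Z]$ in $L^2$. Then let $n\ge x\gamma$ approach $x(\gamma+\sqrt{\lambda(Z)\operatorname{Var}(Y|Z)})$ in $L^1$, where $x,\gamma>0$. As $\gamma\to0$, we obtain $\mathcal V_0\le(1+\kappa x\beta)(\alpha+\beta/x)$. It remains to optimize over $x$.

For the lower bound, assume first that $\Pi$ has finite support, and take the rule of Proposition 2.3. At the perturbed profile we have $J\ge\alpha$. By the Cauchy–Schwarz inequality, we also have
$$\sqrt J\ge\mathbb E\Big[\sqrt{\lambda(Z)(1+\kappa\mathbb E[\tau|Z])\operatorname{Var}(T|Z)}\Big].$$
We apply Proposition 3.5 conditionally on $Z$, and let $\gamma\to0$ with the help of Lemma A.3.

For a general profile, replace $Z$ by its nearest point $[Z]$ in a fine finite net. By Jensen's inequality,
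$$\mathbb E\big[\sqrt{\operatorname{Var}(Y|Z)}\,\big|\,[Z]\big]\le\sqrt{\operatorname{Var}(Y|[Z])} .$$
Next, approximate the law of $P_X$ given $[Z]$ by a finitely supported law on $\mathcal P$. This yields finitely supported profiles converging to $\Pi$, along which $\alpha$ converges and the lower limit of $\beta$ is at least its value at $\Pi$. The upper semicontinuity of $\mathcal V$ gives the lower bound. Hence $\mathcal G_0\le(1+\sqrt{\bar g})^2$.

Conversely, in the setting of Section 3, the non-sequential case of Proposition 2.3 and (3) give $\mathcal V_0\ge\kappa b$. The second point of Theorem 3.2 then bounds $\mathcal G_0$ from below. ∎

## 5 Examples

### 5.1 Gaussian models

Suppose that $\mathcal P$ consists of all laws with a Lebesgue density and a standard deviation in $[\underline\sigma,\overline\sigma]$, as in the variance condition of [ALL, Remark 4.4]. By (5), with equality for two centered Gaussian laws,
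$$g=\max\big(1,\ \overline\sigma/(4\underline\sigma)\big).$$

In the toy example of [ALL, Section 5.1] with $|\rho|<1$, the payoff is, up to a scale factor, the square of an $\mathcal N(x,1)$ variable. Here $\sigma^2=2+4x^2$ and $\Delta=(\sigma_1^2-\sigma_0^2)/4$.

If $D<1$, then (5) forces $\sigma_1>4\sigma_0$, whence $\Delta^2/\sigma_1^2>32(15/64)^2>1$. We always have $p(t)\le t$, because $\mathbb P(\tau\ge1)$ does not depend on the law. So (5) gives $D>1$, a contradiction. Thus $g=1$, and the gain is bounded by a universal constant although the variances are unbounded.

### 5.2 Aggregate claims

Let $Y$ be a compound Poisson sum whose frequency $\nu\ge0$ depends on the scenario. The claims are distributed as a fixed positive square integrable variable $\mathsf J$. Put $\varrho=\mathbb E[\mathsf J^2]/\mathbb E[\mathsf J]^2$.

**Proposition 5.1.** *For this family and every $\kappa>0$, we have $g=\varrho$. The largest gain is therefore $\varrho+O(\varrho^{3/4})$.*

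*Proof.* If $\nu_0\ge\nu_1$, then $D\ge4$ by (5). If $\nu_0=x\nu_1$ with $x<1$, the data processing inequality gives
$$\mathrm{KL}(P_0\|P_1)\le\nu_1(1-x+x\log x)\le\nu_1(1-x)^2=\varrho\,\Delta^2/\sigma_1^2 .$$
For $\mathbb E_0[\tau]<\infty$, Wald's inequality [Wal] reads
$$\mathbb E_0[\tau]\,\mathrm{KL}(P_0\|P_1)\ge-\log\mathbb P_1(\tau<\infty).$$
Hence $p(t)\le t\,\mathrm{KL}(P_0\|P_1)$, and (5) gives $D\ge1/\varrho$.

Conversely, take $\nu_0=0$. Stop at time $k$ if no claim has occurred, and never stop otherwise. Then $p(k)\ge1-e^{-k\nu_1}$, so that
$$D\le\frac{\nu_1(1/\kappa+k)}{\varrho\,(1-e^{-k\nu_1})}.$$
We let $\nu_1\to0$ and then $k\to\infty$. ∎

### 5.3 The shocked butterfly option

In [ALL, Section 5.3], the payoff is $Y=\psi(S_T)-\psi((1+s)S_T)$. Here $\psi$ is a butterfly payoff, $s>0$ is a shock, and $S$ follows the Black–Scholes model. Let $\mathcal P$ be the family of the laws of $Y$ given $S_t=x$, for $x>0$ and fixed $t<T$.

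The price $V(x)=\mathbb E[\psi(S_T)|S_t=x]$ is positive and continuous, and it vanishes at $0$ and at infinity. Let $x^*$ maximize it. The conditional mean $V(x)-V((1+s)x)$ is non-positive at $x^*/(1+s)$ and non-negative at $x^*$. It therefore vanishes at some point $x_1$, where the conditional variance is positive.

As $x_0\to0$, the law of $Y$ given $S_t=x_0$ tends to the Dirac mass at $0$ in $\mathbb M$. Corollary 3.4 then shows that $g=\infty$.

For every $\kappa$, the constant (1) and the barrier $\kappa/(1+\kappa)$ can thus be beaten by an arbitrary factor with this payoff. This statement concerns suitable laws of $S_t$ that the risk factors do not resolve. It makes no claim about the particular numerical experiment of [ALL].

## 6 Conclusion

The largest benefit of sequential inner simulations over a family of conditional laws is determined by pairs of laws. It is finite exactly when the modulus is finite, and it equals the modulus to leading order when it is large. This holds uniformly in the cost ratio, and enlarging the basis does not increase it to leading order.

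The results are asymptotic in the budget, and the matching rule is tuned to the profile. Its bias correction uses rare long runs, so we make no claim about its behaviour at moderate budgets. We have not tried to optimize the exponent $3/4$.

## A Technical results

Let $P_0\neq P_1$, and let $L_k\in[0,\infty]$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $\mathcal F_k$. It is defined arbitrarily on histories that are null under both laws. For a bounded stopping time $\tau$, put $h_\tau=1-\mathbb E_0[\sqrt{L_\tau}]$. The usual Hellinger inequalities give
$$\mathbb E_0[(\sqrt{L_\tau}-1)^2]\le2h_\tau,\qquad\big(\sqrt{\mathbb P_1(E)}-\sqrt{\mathbb P_0(E)}\big)^2\le2h_\tau\quad(E\in\mathcal F_\tau).\tag{12}$$

**Lemma A.1.**

(i) *For $0<x\le1$, the first time at which $L_k\le x$ has $\mathbb P_0$-mean at most $(2+\log(1/x))/h$. It is finite with $\mathbb P_1$-probability at most $x$. The same holds with the two laws exchanged and $L_k$ replaced by $1/L_k$.*

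(ii) *For bounded $\tau$, we have $h_\tau\le14\,h\,\mathbb E_0[\tau]$.*

(iii) *We have $\frac38\min(1,ht)\le p(t)\le\min(1,28ht)$.*

(iv) *Let $\tau$ be bounded with $\mathbb E_0[\tau]\le t$, and let $\Lambda\ge4$. Put $\tau'=\tau\wedge\inf\{k:L_k\ge\Lambda\}$ and $E=\{L_{\tau'}\ge\Lambda\}$. Then $\mathbb E_1[\tau']\le\Lambda t$, and*
$$\Lambda\mathbb P_0(E)\le\mathbb E_0[L_{\tau'}\mathbf 1_E]\le\mathbb P_1(E)\le C\min(1,ht),\qquad\mathbb E_0[(L_{\tau'}\mathbf 1_{E^c}-1)^2]\le C\Lambda\,p(t).$$

*Proof.* (i) Markov's inequality gives $\mathbb P_0(L_k>x)\le\min(1,x^{-1/2}(1-h)^k)$, and we sum over $k$. The second assertion follows by a change of measure at the stopping time.

(ii) Let $n=\mathbb E_0[\tau]$ and $v_k=\mathbb E_0[\sqrt{L_k}\mathbf 1_{\tau>k}]$. Then $h_\tau=h\sum_kv_k$ and $v_{k+1}\le(1-h)v_k$. With $j=\lceil1/h\rceil\le2/h$, this gives $\sum_kv_k\le1.6\sum_{k<j}v_k$. By the Cauchy–Schwarz inequality and (12),
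$$v_k\le\sqrt{\mathbb P_0(\tau>k)\mathbb P_1(\tau>k)}\le\mathbb P_0(\tau>k)+\sqrt{2h_\tau\mathbb P_0(\tau>k)} .$$
Summing over $k<j$ yields $h_\tau\le1.6(hn+2\sqrt{h_\tau hn})$, and the claim follows.

(iii) For the lower bound, run the test of (i) with $x=1/4$ with probability $\min(1,ht/2)$, and stop at once otherwise. For the upper bound, apply (12) and (ii) to $\tau\wedge k$ and the event $\{\tau>k\}$, and let $k\to\infty$.

(iv) On $\{\tau'>k\}$ we have $L_k<\Lambda$, so that $\mathbb P_1(\tau'>k)\le\Lambda\mathbb P_0(\tau'>k)$. Since $\mathbb P_0(E)\le\mathbb P_1(E)/4$, inequality (12) gives $\mathbb P_1(E)\le8h_{\tau'}$. Finally,
$$(L_{\tau'}\mathbf 1_{E^c}-1)^2\le(1+\sqrt\Lambda)^2(\sqrt{L_{\tau'}}-1)^2 .$$
We conclude with (12), (ii) and (iii). ∎

The next lemma shows that the price of exact unbiasedness depends only on the first derivative of the bias. It combines randomized debiasing, as in [RG], with U-statistics.

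**Lemma A.2.** *Let $(\tau,F)$ be a rule with $\mathbb E_i[F]=m_i$ for $i=0,1$. Put*
$$s_i=\sup_\phi\Big|\int y\phi\,dP_i-\mathbb E_i\Big[F\sum_{k\le\tau}\phi(Y_k)\Big]\Big|,$$
*where $\phi$ ranges over the functions that are centered and of variance at most one under $P_i$. For all $e_0,e_1,\gamma>0$, there is an unbiased rule $(\tilde\tau,T)$ such that, for $i=0,1$,*
$$\mathbb E_i[\tilde\tau]\le\mathbb E_i[\tau]+e_i+\gamma,\qquad\mathbb E_i[T^2]\le\mathbb E_i[F^2]+s_i^2/e_i+\gamma .$$

*Proof.* Let $\bar k\ge1$ bound $\tau$. Average $Y_1-F$ over $\zeta$ and over the permutations of $Y_1,\dots,Y_{\bar k}$. This gives a symmetric square integrable kernel $\Phi$ with $\mathbb E_P[\Phi]=m(P)-\mathbb E_P[F]$ for all $P$.

Let $\mathsf U_j$ be its U-statistic on $j$ outputs. Under $\mathbb P_i$ it is centered, and Hoeffding's variance formula [Hoe] gives
$$j\,\mathbb E_i[\mathsf U_j^2]\longrightarrow\bar k^2\operatorname{Var}_i(\mathbb E_i[\Phi|Y_1])=s_i^2 .$$
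The last equality holds because the inner product of $\bar k\,\mathbb E_i[\Phi|Y_1]$ with $\phi(Y_1)$ is the expression that defines $s_i$.

After computing $F$, return $T=F$ with probability $1-\rho$. With probability $\rho$, draw $\lceil\rho^{-1/2}\rceil$ new outputs and select the more likely index $\hat\imath\in\{0,1\}$. Then draw $j=\lceil e_{\hat\imath}/\rho\rceil$ further outputs, compute $\mathsf U_j$ on them, and return $T=F+\mathsf U_j/\rho$.

This rule is unbiased for every $P$. Under $\mathbb P_i$, the correction is centered and independent of $F$. As $\rho\to0$, we have $\hat\imath=i$ with probability tending to one. The additional mean duration therefore tends to $e_i$, and the additional second moment tends to $s_i^2/e_i$. ∎

**Lemma A.3.** *The function $D$ is lower semicontinuous on $\{(P_0,P_1)\in\mathbb M^2:\sigma_1>0\}$.*

*Proof.* If $\Delta=0$ at the limit, the claim follows from (5). Otherwise, take a converging sequence of pairs along which $D$ is bounded, and nearly optimal values $(\varepsilon_j,t_j)$. Since $p_j(t)\le\min(1,28t)$, we may assume that $t_j\to t\in(0,\infty)$. We may also assume that $\varepsilon_j\to\varepsilon<\infty$, where $\varepsilon=0$ forces $\sigma_0=0$. It thus suffices to prove that $\limsup p_j(t_j)\le p(t)$.

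Take a nearly optimal stopping time for $p_j(t_j)$. If it has not stopped at time $k$, switch to the test of Lemma A.1(i) for the limit pair, with threshold $x$ and new outputs. The laws of the first $k$ outputs converge in total variation. For the limit pair, the new test therefore has a mean duration at most
$$t+\frac tk\cdot\frac{2+\log(1/x)}h+o(1)$$
under $\mathbb P_0$. Under $\mathbb P_1$, it never stops with probability at least $(1-x)p_j(t_j)-o(1)$.

By randomization, $p$ is concave, hence continuous on $(0,\infty)$. We let $j\to\infty$, then $k\to\infty$, then $x\to0$. ∎
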